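# The Least Squares Algorithm, Bounded Noise and $l_1$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Key Words**—Bounded noise; identification; least squares estimation; model reduction.

**Abstract**—Least squares identification of a stable, identifiable ARX system from a long pseudorandom binary (Galois) input is studied for bounded noise that need not be small. The noise amplitude at which the algorithm breaks down is found exactly. It is a weighted $l_1$ distance from the system to the models of lower order, noncausal ones included. Below this level the worst-case parameter error stays bounded as the record length $N$ grows. Above it the error grows at least like $\sqrt N$, for every persistently exciting input of the same amplitude. If removing two orders costs strictly more than removing one, the limiting error is determined within constant factors at all amplitudes below the level. For an explicit second order family it diverges at the level according to a power law, and every positive exponent occurs.

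## 1. Introduction

THE REGRESSORS of an ARX model contain past outputs, so the noise affects the excitation as well as the fit. Akçay and Khargonekar (1993) showed that this is harmless if the input is a Galois sequence and the noise bound $\epsilon$ is small. For long records their bound on the least squares error is proportional to $\epsilon/(\lambda-K_2\epsilon)$, where $\lambda$ is the smallest eigenvalue of the noise-free regressor covariance and $K_2$ is a constant. The bound has a pole at a finite noise level. We ask whether the true worst-case error has one too, where it lies, and what its order is.

It is an old observation in adaptive control that a disturbance which is large relative to the excitation can make estimates diverge (Narendra and Annaswamy, 1986). Xu and Li (2019) gave a closed-loop example for least squares. Lower bounds on the singular values of data matrices give sufficient conditions that exclude a loss of excitation (Coulson *et al.*, 2022; Berberich *et al.*, 2022; Shakouri *et al.*, 2026). Worst-case results for FIR and other linearly parametrized models (Akçay and Hjalmarsson, 1994; Partington and Mäkilä, 1995) concern regressors that are free of noise. The closest exact result known to us is that of Peregudin and Dinh (2026). They find the largest noise energy under which a bounded experiment can certify stabilizability of a first order plant, and they give upper bounds for higher orders.

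We determine the breakdown level of least squares for stable, identifiable systems of every order under a pointwise noise bound (Theorem 3.1). Under a nondegeneracy condition we then estimate the error from both sides, all the way up to that level (Theorem 3.2). The singularity need not be a simple pole. Under further conditions, its order is given by the pole radii of an $l_1$ optimal reduced model (Theorems 3.3 and 3.4). The idea that an input containing all sign patterns brings out $l_1$ norms is due to Mäkilä (1991) and Tse *et al.* (1993).

1.1. *Notation.* The variable $z$ also denotes the unit delay. A real rational function $F$ without poles on the unit circle has an expansion $\sum_{k\in\mathbf Z}f_kz^k$ there. We put

$$\|F\|_1:=\sum_k|f_k|,\qquad (Fu)(t):=\sum_kf_ku(t-k).$$

Thus $F$ may be noncausal. For signals we write

$$\langle w,w'\rangle_N:=\frac1N\sum_{t=n+1}^{N+n}w(t)w'(t),\qquad \|w\|_N^2:=\langle w,w\rangle_N,$$

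and for a stationary process $\|w\|^2:=\mathbf E\,w(0)^2$. Let $a_+:=\max(a,0)$ and $\deg 0:=-\infty$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on the system.

## 2. The parametric identification problem

Consider the system

$$Ay=Bu+v,\qquad |u(t)|\le1,\quad |v(t)|\le\epsilon,\qquad t\ge1, \tag{2.1}$$

where

$$A=1+a_1z+\dots+a_nz^n,\qquad B=b_1z+\dots+b_mz^m,\qquad 1\le m\le n.$$

Other input amplitudes are covered by scaling. The initial values of $y$ and $u$ are arbitrary, subject to a bound independent of $N$.

A *pair* $x=(X,Y)$ consists of real polynomials with $\deg X<n$ and $\deg Y<m$ whose joint coefficient vector has Euclidean norm one. Two assumptions hold throughout. The system is *stable*: $A$ has no zeros in $|z|\le1$. It is also *identifiable*: $AY\ne BX$ for every pair, which is the condition $\lambda>0$.

Let $\theta=(a_1,\dots,a_n,b_1,\dots,b_m)^T$ and

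$$\varphi(t)=(-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-m))^T.$$

The least squares estimate $\hat\theta_N$ minimizes $\|y-\vartheta^T\varphi\|_N$ over $\vartheta$. Its worst-case error is

$$e_N(\epsilon):=\sup_{|v|\le\epsilon}\|\hat\theta_N-\theta\|_2,$$

taken to be infinite if the minimizer is not unique for some $v$. The noise $v(t)=\epsilon u(t-1)$, $t\ge2$, shows that

$$e_N(\epsilon)\ge\epsilon. \tag{2.2}$$

The input may depend on $N$. It is *persistently exciting* if the smallest eigenvalue of the matrix $(\langle z^ku,z^lu\rangle_N)_{0\le k,l<n+m}$ is bounded away from zero for large $N$.

## 3. Pseudorandom binary inputs and the breakdown of least squares

3.1. *Galois sequences and reduced models.* A *Galois input* is a maximum-length shift register sequence of period $N=2^p-1$, written with the symbols $\pm1$. Any primitive polynomial may be used for each $p$. Every word of length $p$ except one occurs exactly once per period (Golomb, 1967). Hence each fixed word of length $L$ has frequency tending to $2^{-L}$, and the input is persistently exciting.

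For Galois inputs, let $\underline e(\epsilon)$ and $\overline e(\epsilon)$ be the lower and upper limits of $e_N(\epsilon)$ as $p\to\infty$. A statement about $e(\epsilon)$ applies to both.

Let $\mathcal S$ be the set of pairs such that $X\ne0$ and $H=Y/X$ has no pole on the unit circle, after cancellations. For $x\in\mathcal S$ put

$$F_x:=AH-B.$$

The noise $v=F_xu$ makes the system imitate the reduced model $H$. Define

$$\epsilon_*:=\min_{x\in\mathcal S}\|F_x\|_1, \tag{3.1}$$

and let $\mathcal M$ be the set of minimizing pairs. Let $\epsilon_{**}$ be the same minimum restricted to $\deg X<n-1$ and $\deg Y<m-1$, with $\epsilon_{**}=\infty$ if $n=1$. By Lemma A.1 the minima are attained and $\epsilon_*>0$.

Finally, with $u$ a sequence of independent, equally likely signs, define

$$D_\epsilon(F):=\big\|(|Fu|-\epsilon)_+\big\|,\qquad 
\Gamma(\epsilon):=\sup_{x\in\mathcal S}\frac{|Y(0)|}{D_\epsilon(F_x)},\quad 0\le\epsilon<\epsilon_*. \tag{3.2}$$

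The denominator measures how much of the imitating noise is lost when it is clipped at $\pm\epsilon$. The numerator is the weight of the current input, which is not a regressor, in the relation $Xy=Yu$.

3.2. *Main results—the breakdown level and the growth of the error.* All proofs are in the Appendix.

**Theorem 3.1.** *Let the system (2.1) be stable and identifiable.*

(a) *If $\epsilon<\epsilon_*$, then $\overline e(\epsilon)<\infty$ for Galois inputs.*

(b) *If $\epsilon>\epsilon_*$, then for every persistently exciting input bounded by one there is $c>0$ such that $e_N(\epsilon)\ge c\sqrt N$ for all large $N$.*

**Theorem 3.2.** *Suppose in addition that $\epsilon_*<\epsilon_{**}$. Then, for Galois inputs,*

$$e(\epsilon)\asymp\epsilon\,\Gamma(\epsilon),\qquad 0<\epsilon<\epsilon_*.$$

To evaluate $\Gamma$, let $X$ have no zeros on the unit circle. Let $1/\rho_-<|z|<\rho_+$ be the largest annulus containing the circle on which $X$ has no zeros, where $1<\rho_\pm\le\infty$. Put

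$$\gamma(X):=\frac1{2\log_2\rho_+}+\frac1{2\log_2\rho_-}.$$

If $\epsilon_*<\epsilon_{**}$, then $\gamma$ is defined and continuous on the compact set $\mathcal M$, by Lemma A.1. Let $\gamma_*$ be its maximum there.

**Theorem 3.3.** *Let $\epsilon_*<\epsilon_{**}$. Suppose that $\gamma_*$ is attained at a pair $(X_*,Y_*)\in\mathcal M$ such that $X_*$ and $A$ are coprime and no quotient of two distinct nonzero zeros of $X_*$ is a root of unity. Then, for Galois inputs, as $\delta\downarrow0$,*

$$\delta^{-\gamma_*+o(1)}\le e(\epsilon_*-\delta)\le\delta^{-1-\gamma_*+o(1)}. \tag{3.3}$$

(a) *If $Y_*(0)\ne0$, then $e(\epsilon_*-\delta)=\delta^{-1-\gamma_*+o(1)}$.*

(b) *If $|Y(0)|\le K(\|F_x\|_1-\epsilon_*)$ on $\mathcal S$ for some $K$, then $e(\epsilon_*-\delta)=\delta^{-\gamma_*+o(1)}$.*

**Theorem 3.4.** *Let $n=m=2$, $0<\beta<1$, $0<\mu\le(1-\beta)^2/8$, and*

$$A=(1-\beta z)^2+\mu z^2,\qquad B=z(1-\beta z).$$

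*Then $\epsilon_*=\mu/(1-\beta)$. For Galois inputs and $0<\epsilon<\epsilon_*$,*

$$e(\epsilon)\asymp\frac{\epsilon}{(\epsilon_*-\epsilon)^{\gamma}},\qquad \gamma=\frac1{2\log_2(1/\beta)}.$$

Several comments will help to place these results.

- The condition $\epsilon_*<\epsilon_{**}$ is open. Indeed, comparison with $H=0$ shows that all minimizers satisfy $\|H\|_1\le2\|1/A\|_1\|B\|_1$, so both minima are continuous in $\theta$. The condition holds for $n=1$. It also holds near any stable system with $0=\epsilon_*<\epsilon_{**}$, that is, near a single pole–zero cancellation.

- For $n=m=1$ we have $\epsilon_*=|b_1|$ and $e(\epsilon)\asymp\epsilon$ on $(0,\epsilon_*)$. The limiting error therefore jumps to infinity. Theorem 3.4 is an instance of Theorem 3.3(b), and case (a) also occurs at second order. See the end of the Appendix.

- In Theorem 3.4, fix $\beta$ and let $\mu\to0$. Since $(B/A)(1-\beta z)-z=-\mu z^3/A$, we have $\lambda=O(\mu^2)$. The bound of Akçay and Khargonekar thus covers amplitudes of order at most $\epsilon_*^2$.

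- In the same family the optimal filter is $F_*=\mu z^3/(1-\beta z)$. The noise $F_*u$ makes the limiting regressor covariance singular, yet its root mean square is only $\epsilon_*\sqrt{(1-\beta)/(1+\beta)}$. No excitation bound based on noise power alone can reach a fixed fraction of $\epsilon_*$ for all systems.

- By Theorem 3.1, Galois inputs have the highest breakdown level among persistently exciting inputs of the same amplitude, for all these systems at once. Whiteness alone does not give this. The Rudin–Shapiro sequence is binary and asymptotically white (Queffélec, 1987), and any $k$ consecutive terms have a sum of modulus at most $\sqrt{10k}$ (Balister, 2019, Theorem 3). For this input, summation by parts and Jensen's inequality give
$$|F_*u|\le\mu(1-\beta)\sum_{k\ge1}\beta^{k-1}\sqrt{10k}\le\epsilon_*\sqrt{10(1-\beta)}.$$
The proof of Theorem 3.1(b) then gives breakdown above this level, which is an arbitrarily small fraction of $\epsilon_*$ as $\beta\to1$.

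- The noises in our lower bounds depend on future inputs. The worst-case formulation allows this, since the input is a fixed deterministic sequence.

## 4. Conclusions

For a stable, identifiable ARX system with a Galois input, least squares breaks down at the noise amplitude needed to imitate a model of lower order. When $\epsilon_*<\epsilon_{**}$, the error below that amplitude is governed by the loss incurred in clipping the imitating noise. This loss is concentrated on rare input words, which accounts for the fractional exponents.

The results are asymptotic in $N$, and their constants depend on the system. We have not determined the growth of the error when $\epsilon_*=\epsilon_{**}$, or its behavior at $\epsilon=\epsilon_*$. Efficient computation of (3.1) for large $n$ also remains to be studied.

## A. Appendix—Proofs

The upper bounds come from stationary limits of the data. The lower bounds come from comparing two finite experiments.

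Call a pair *regular* if $X$ has no zeros on the unit circle and $(X(0),Y(0))\ne(0,0)$. Regular pairs form an open subset of the sphere of pairs. On compact sets of regular pairs, Cauchy's estimates show that the coefficients of $1/X$, $H$ and $F_x$ decay exponentially, uniformly in the pair.

**Lemma A.1.** *The minima defining $\epsilon_*$ and, for $n\ge2$, $\epsilon_{**}$ are attained. The set $\mathcal M$ is compact and $\epsilon_*>0$. If $\epsilon_*<\epsilon_{**}$, every pair in $\mathcal M$ is coprime and regular.*

*Proof.* Let $x_i\in\mathcal S$, $x_i\to x$ and $\|F_{x_i}\|_1\le d$. The functions $H_i=(F_{x_i}+B)/A$ are bounded in $l_1$. A subsequence converges coefficientwise to some $H\in l_1$ with $XH=Y$. This forces $X\ne0$ and $x\in\mathcal S$, and Fatou's lemma gives $\|F_x\|_1\le d$. Thus the sublevel sets are compact and the minima are attained. Identifiability gives $\epsilon_*>0$.

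If a pair in $\mathcal M$ has a nonconstant common factor, cancelling it gives $\epsilon_{**}=\epsilon_*$. Finally, every coprime pair in $\mathcal S$ is regular. ■

An *$\epsilon$-process* is a bounded stationary process $(u,v,y)$ on $\mathbf Z$ such that $Ay=Bu+v$, $|v|\le\epsilon$, and $u$ consists of independent, equally likely signs. The dependence between $u$ and $v$ is unrestricted. Since $y=A^{-1}(Bu+v)$, these processes are uniformly bounded. Their laws form a weakly compact set on which second moments are continuous.

**Lemma A.2.** *If an $\epsilon$-process satisfies $Xy=Yu$ for a pair $x$, then $x\in\mathcal S$ and $\|F_x\|_1\le\epsilon$.*

*Proof.* Since $u$ is white, $X\ne0$. By Bessel's inequality the numbers $h_k=\mathbf E\,y(0)u(-k)$ are the Fourier coefficients of a square integrable function $H$. Correlating $Xy=Yu$ with the input gives $XH=Y$. A square integrable rational function has no pole on the circle, so $x\in\mathcal S$. Moreover,

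$$v-F_xu=A(y-Hu). \tag{A.1}$$

Let $\zeta(t):=\mathbf E[v(t)\mid u]-(F_xu)(t)$, conditioning on the whole input sequence. By (A.1), $X\zeta=0$. The autocovariance of $\zeta$ therefore satisfies a nontrivial linear recurrence on $\mathbf Z$. It tends to zero in both directions, because $\zeta$ is a stationary function of an independent sequence. Such a solution of a recurrence vanishes identically. Hence $\zeta$ is a constant, and $|F_xu+\zeta|\le\epsilon$ almost surely.

The essential supremum and infimum of $(F_xu)(0)$ are $\pm\|F_x\|_1$. Thus $\|F_x\|_1\le\epsilon$. ■

**Corollary A.3.** *Let $\mathcal C$ be a compact set of pairs containing no $x\in\mathcal S$ with $\|F_x\|_1\le\epsilon_0$. There are $\alpha,\alpha'>0$ such that, for all $\epsilon\le\epsilon_0$ and all $\epsilon$-processes,*

$$\|Xy-Yu\|\ge\alpha\quad(x\in\mathcal C),\qquad D_\epsilon(F_x)\ge\alpha'\quad(x\in\mathcal C\cap\mathcal S).$$

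*Proof.* The first bound follows from Lemma A.2 by compactness. Apply it to the process whose noise is $F_xu$ clipped at $\pm\epsilon$. By (A.1), $\alpha\le\|X/A\|_1D_\epsilon(F_x)$, which gives the second. ■

For an $\epsilon$-process, the smallest eigenvalue of $\mathbf E\varphi\varphi^T$ is $\sigma^2$, where $\sigma:=\min_x\|Xy-Yu\|$. If $\sigma>0$, let $\hat\theta$ minimize $\|y-\vartheta^T\varphi\|$. For any $\vartheta$, the variable $(\hat\theta-\vartheta)^T\varphi$ is an orthogonal projection of $y-\vartheta^T\varphi$. Hence

$$\|\hat\theta-\vartheta\|_2\le\|y-\vartheta^T\varphi\|/\sigma. \tag{A.2}$$

*Proof of Theorem 3.1(a).* Corollary A.3, applied to the set of all pairs, gives $\sigma\ge\alpha$ for every $\epsilon$-process.

Take any sequence of Galois experiments with $N\to\infty$. Extend each record by zero and shift it by a time chosen uniformly from $\{n+1,\dots,N+n\}$. The records are uniformly bounded, so a subsequence converges in law. The limit is stationary and satisfies (2.1) on $\mathbf Z$. By the word frequencies in Section 3.1, it is an $\epsilon$-process. The sample covariances converge to its covariances, so $\hat\theta_N\to\hat\theta$ along the subsequence. Consequently

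$$\overline e(\epsilon)\le\sup_{\epsilon\text{-processes}}\|\hat\theta-\theta\|_2\le\epsilon/\alpha, \tag{A.3}$$

where the last step is (A.2) with $\vartheta=\theta$. ■

From now on, a finite input record is extended by zero whenever a filter is applied to it. The actual initial values contribute only an exponentially decaying transient.

**Lemma A.4.** *Fix a persistently exciting input, a compact set $\mathcal K$ of regular pairs, and $0<\epsilon_1\le\epsilon_2$. There is $c>0$ such that for all large $N$, all $x\in\mathcal K$ and all $\epsilon\in[\epsilon_1,\epsilon_2]$,*

$$e_N(\epsilon)\ge\frac{c\,|Y(0)|}{\eta},\qquad \eta:=\big\|(|F_xu|-\epsilon)_+\big\|_N+N^{-1/2}.$$

*Proof.* All implied constants are uniform in $x$, $\epsilon$ and $N$. Write $F=F_x$ and $e_N=e_N(\epsilon)$, and assume $e_N<\infty$.

*Step 1: two experiments.* By persistent excitation there is a linear combination $s$ of $u,zu,\dots,z^{n+m-1}u$, with bounded coefficients, such that

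$$\langle s,Pu\rangle_N=P(0)\quad\text{for all polynomials with }\deg P<n+m. \tag{A.4}$$

Put $\psi:=X(1/z)s$ and $\xi:=(zX)^{-1}\psi$. These signals are uniformly bounded. Choose a constant $K_0>0$ with $|A\xi|\le K_0$. By (2.2) we may assume

$$\eta\le|Y(0)|,\qquad K_0\eta\le\epsilon_1,$$

since otherwise $|Y(0)|/\eta=O(1)$.

Let $v_0$ be $Fu$ clipped at $\pm(\epsilon-K_0\eta)$, and let $v_\pm:=v_0\pm\eta A\xi$. Then $|v_\pm|\le\epsilon$ and $\|v_0-Fu\|_N=O(\eta)$. The corresponding outputs satisfy, for $t\ge1$,

$$y_0=Hu+A^{-1}(v_0-Fu)+\text{transient},\qquad y_\pm=y_0\pm\eta\xi',$$

where $\xi'-\xi$ is also a transient. Both transients decay exponentially with uniform bounds.

Every bounded signal $g$ satisfies $\|z^kg\|_N\le\|g\|_N+\sqrt{|k|/N}\sup|g|$. Since $\eta\ge N^{-1/2}$, it follows that

$$\|z^k(y_i-Hu)\|_N=O(\eta),\qquad 0\le k\le n,\quad i\in\{0,+,-\}. \tag{A.5}$$

Set $w:=z(Xy_0-Yu)$ and $\psi':=zX\xi'$. Then $\|w\|_N=O(\eta)$ and $\|\psi'-\psi\|_N=O(\eta)$.

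Let $r_\pm=\hat A_\pm y_\pm-\hat B_\pm u$ be the least squares residuals of the two experiments. By (2.2), the coefficients of $\hat A_\pm$ and $\hat B_\pm$ are $O(e_N)$.

*Step 2: the size of the residuals.* Comparison with the true model gives $\|r_\pm\|_N\le\epsilon_2$. If $X(0)\ne0$, comparison with the model $\big(X/X(0),\,(Y-Y(0))/X(0)\big)$ gives, by (A.5),

$$|X(0)|\,\|r_\pm\|_N\le|Y(0)|+O(\eta).$$

This inequality is trivial if $X(0)=0$. Since $|X(0)|+|Y(0)|$ is bounded below on $\mathcal K$, the two bounds imply

$$\|r_\pm\|_N=O(|Y(0)|).$$

*Step 3: the difference of the residuals.* The signal $r_+-r_-$ is the sum of $2\eta\hat A_-\xi'$ and a linear combination of the regressors of the $+$ experiment. The normal equations therefore give

$$\langle r_+,r_+-r_-\rangle_N=2\eta\langle r_+,\hat A_-\xi'\rangle_N=O(|Y(0)|\eta e_N).$$

Adding the same estimate with the signs exchanged yields

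$$\|r_+-r_-\|_N^2=O(|Y(0)|\eta e_N). \tag{A.6}$$

*Step 4: correlation with $\psi'$.* By (A.5), $r_\pm$ differs from $(\hat A_\pm H-\hat B_\pm)u$ by a signal of norm $O(\eta e_N)$. Replacing $\psi'$ by $\psi$ also costs $O(\eta e_N)$, and moving $X(1/z)$ across the inner product costs $O(e_N/N)$. By (A.4),

$$\langle\psi',r_\pm\rangle_N=\langle s,(\hat A_\pm Y-\hat B_\pm X)u\rangle_N+O(\eta e_N)=Y(0)+O(\eta e_N). \tag{A.7}$$

*Step 5: conclusion.* The signal $w\pm\eta\psi'=z(Xy_\pm-Yu)$ is a linear combination of the regressors of the $\pm$ experiment. It is thus orthogonal to $r_\pm$. Subtracting the two orthogonality relations gives

$$\eta\langle\psi',r_++r_-\rangle_N=-\langle w,r_+-r_-\rangle_N.$$

By (A.6) and (A.7),

$$2|Y(0)|\le O(\eta e_N)+O\big(\sqrt{|Y(0)|\eta e_N}\big).$$

Hence $\eta e_N\ge c|Y(0)|$. ■

*Proof of Theorem 3.1(b).* Take a pair in $\mathcal M$ and cancel its common factors. Add a small constant to $Y$ and normalize. This gives a regular pair with $Y(0)\ne0$ whose filter $F_x$ is as close as we wish, in $l_1$, to the optimal one. We can therefore arrange $|F_xu|\le\epsilon$. Lemma A.4 then applies with $\eta=N^{-1/2}$. ■

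*Proof of Theorem 3.2.* The function $\Gamma$ is nondecreasing and $\Gamma(0)>0$. By Corollary A.3 it is finite on $[0,\epsilon_*)$. For $\epsilon\le\epsilon_*/2$ the claim follows from (2.2) and (A.3), with $\alpha$ chosen for $\epsilon_0=\epsilon_*/2$.

Let $\epsilon_*/2\le\epsilon<\epsilon_*$. By Lemma A.1, $\mathcal M$ has a compact neighborhood $\mathcal K$ consisting of regular pairs. Apply Corollary A.3 with $\epsilon_0=\epsilon_*$ to the complement of the interior of $\mathcal K$. This gives, uniformly in $\epsilon$,

$$\|Xy-Yu\|\ge\alpha\quad(x\notin\mathcal K),\qquad D_\epsilon(F_x)\ge\alpha'\quad(x\in\mathcal S\setminus\mathcal K). \tag{A.8}$$

For fixed $x\in\mathcal K$, the number $\eta$ in Lemma A.4 tends to $D_\epsilon(F_x)$. This follows by truncating $F_x$ and using the word frequencies of the input. Hence $\underline e(\epsilon)\ge c|Y(0)|/D_\epsilon(F_x)$ on $\mathcal K$. Outside $\mathcal K$ the same bound, with a smaller $c$ if necessary, follows from (2.2) and (A.8). This proves the lower estimate.

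For the upper estimate, take an $\epsilon$-process and a pair $x$ with $\|Xy-Yu\|=\sigma$. If $x\notin\mathcal K$, then $\|\hat\theta-\theta\|_2\le\epsilon/\alpha$. If $x\in\mathcal K$, then (A.1) and $|v|\le\epsilon$ give

$$D_\epsilon(F_x)\le\|v-F_xu\|\le\|A/X\|_1\,\sigma=O(\sigma). \tag{A.9}$$

Choose $c_0>0$ with $\max(|X(0)|,|Y(0)|)\ge c_0$ on $\mathcal K$. If $|Y(0)|\ge c_0$, let $\vartheta=\theta$. Otherwise let $\vartheta$ be the parameter vector of the comparison model in Step 2 above. In both cases $\vartheta=O(1)$ and $\|y-\vartheta^T\varphi\|=O(|Y(0)|+\sigma)$. By (A.2) and (A.9),

$$\|\hat\theta-\theta\|_2=O(1+|Y(0)|/\sigma)=O(\Gamma(\epsilon)).$$

Now apply (A.3). ■

**Fact A.5.** *Let $\Delta:=\|F\|_1-\epsilon>0$. Let $J$ be a finite set with $\sum_{k\notin J}|f_k|\le\Delta/4$, and let $\nu$ be the number of indices with $|f_k|\ge\Delta$. Then*

$$\tfrac12\Delta\,2^{-|J|/2}\le D_\epsilon(F)\le\Delta\,2^{(1-\nu)/2}.$$

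*Proof.* With probability at least $2^{-|J|}$, all terms $f_ku(-k)$ with $k\in J$ are nonnegative. On that event $(Fu)(0)\ge\epsilon+\Delta/2$.

Conversely, $|(Fu)(0)|-\epsilon$ never exceeds $\Delta$. It is positive only if the $\nu$ large terms have a common sign, which has probability at most $2^{1-\nu}$. ■

*Proof of Theorem 3.3.* Put $\epsilon=\epsilon_*-\delta$. By Theorem 3.2 it suffices to estimate $\Gamma(\epsilon)$.

*Upper bounds.* Fix $\gamma'>\gamma_*$. Around each point of $\mathcal M$, apply Cauchy's estimates on a closed annulus that is free of zeros of all nearby $X$ and close to the maximal one. By compactness, we obtain a neighborhood $\mathcal K$ of $\mathcal M$ on which Fact A.5 applies with

$$|J|\le2\gamma'\log_2(1/\Delta)+O(1),\qquad \Delta=\|F_x\|_1-\epsilon\ge\delta.$$

Thus $D_\epsilon(F_x)\ge c\Delta^{1+\gamma'}$ on $\mathcal K$. Together with (A.8), this gives $\Gamma(\epsilon)=O(\delta^{-1-\gamma'})$. In case (b) we have $|Y(0)|\le K\Delta$, so $\Gamma(\epsilon)=O(\delta^{-\gamma'})$.

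*Lower bounds.* Let $F_*=\sum f_kz^k$ be the filter of $(X_*,Y_*)$. Since $X_*$ is coprime to $AY_*$, its zeros are exactly the finite poles of $F_*$. If $\rho_+<\infty$, partial fractions give an integer $i\ge0$ such that

$$f_k=k^i\rho_+^{-k}\big(T(k)+o(1)\big)\quad(k\to+\infty),\qquad T(k)=\sum_lc_l\omega_l^k.$$

Here $c_l\ne0$, $|\omega_l|=1$, and no quotient of two of the $\omega_l$ is a root of unity.

The powers of $\omega=(\omega_l)$ are equidistributed in the closed subgroup of the torus that they generate. This group is a finite union of cosets of a subtorus. Some positive power of $\omega$ lies in the subtorus and has distinct coordinates, so the coordinate characters are distinct there. By their linear independence, the real analytic function $g\mapsto\sum c_lg_l$ vanishes identically on no coset. Its zero set therefore has Haar measure zero.

It follows that the upper density of $\{k\ge0:|T(k)|\le\tau\}$ tends to zero with $\tau$. Every sufficiently large $k$ outside this set with $k\le\log(\tau/2\Delta)/\log\rho_+$ satisfies $|f_k|\ge\Delta$. The same reasoning applies to negative indices if $\rho_-<\infty$. Hence $\nu\ge(2\gamma_*-o(1))\log_2(1/\Delta)$, and Fact A.5 gives

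$$D_{\epsilon_*-\Delta}(F_*)\le\Delta^{1+\gamma_*-o(1)}\qquad(\Delta\downarrow0). \tag{A.10}$$

If $Y_*(0)\ne0$, this proves (a), and hence also the lower bound in (3.3).

If $Y_*(0)=0$, use the pair proportional to $(X_*,Y_*+\delta)$. It has $|Y(0)|\ge\delta/2$ for $\delta\le1$, and its filter is $F_*+\delta A/X_*$. With $K':=\|A/X_*\|_1$ we get

$$\Gamma(\epsilon_*-\delta)\ge\frac{\delta}{2D_{\epsilon_*-(1+K')\delta}(F_*)}. \tag{A.11}$$

By (A.10), the right side is at least $\delta^{-\gamma_*+o(1)}$. This completes (3.3) and (b). ■

*Proof of Theorem 3.4.* The reciprocals of the zeros of $A$ are $\beta\pm j\sqrt\mu$, where $j^2=-1$. The system is therefore stable and identifiable. Put $d:=\mu/(1-\beta)$, so that $d\le1/8$ and $\sqrt\mu\ge\sqrt8\,d$.

Suppose first that $H$ has no pole in $1<|z|\le\infty$. Then $z^{-2}F_x$ contains only nonpositive powers of $z$. Evaluating it at a zero $z_0$ of $A$ gives

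$$\|F_x\|_1\ge|z_0^{-2}B(z_0)|=\sqrt\mu>d.$$

This case includes all constant $H$, so $\epsilon_{**}>d$.

Otherwise $H=h+bz/(1-\tau z)$ with $|\tau|<1$. The coefficients of $F_x$ are

$$f_0=h,\qquad f_1=b-1-2\beta h,\qquad f_2=b(\tau-2\beta)+\beta+(\beta^2+\mu)h,$$

$$f_k=b\big((\tau-\beta)^2+\mu\big)\tau^{k-3},\qquad k\ge3.$$

Let $Q:=|f_0|+|f_1|+|f_2|$. Then

$$|b-1|=|f_1+2\beta f_0|\le2Q,\qquad |b(\tau-\beta)|=|f_2+\beta f_1+(\beta^2-\mu)f_0|\le Q.$$

If $Q<1/4$, then $b>1/2$ and $|\tau-\beta|\le2Q$. Therefore

$$\sum_{k\ge3}|f_k|\ge\frac{\mu(1-2Q)}{1-\beta+2Q}\ge d-\frac{4\mu Q}{(1-\beta)^2}\ge d-\frac Q2.$$

It follows that

$$\|F_x\|_1\ge d+Q/2. \tag{A.12}$$

If $Q\ge1/4$, then (A.12) follows from $\|F_x\|_1\ge Q$. The value $d$ is attained exactly when $Q=0$, that is, for $H=z/(1-\beta z)$ and $F_*=\mu z^3/(1-\beta z)$. Hence $\epsilon_*=d<\epsilon_{**}$.

Let $\delta=\epsilon_*-\epsilon$ be small. For $x$ near $\mathcal M$, (A.12) gives $\Delta=\|F_x\|_1-\epsilon\ge\delta+Q/2$. Thus $|Y(0)|\le|h|\le2\Delta$ and $|\tau-\beta|\le4\Delta$. Since $\Delta\log(1/\Delta)$ is bounded, Fact A.5 applies with

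$$|J|=\frac{\log(1/\Delta)}{\log(1/\tau)}+O(1)=2\gamma\log_2(1/\Delta)+O(1).$$

Hence $|Y(0)|/D_\epsilon(F_x)=O(\Delta^{-\gamma})$, and (A.8) gives $\Gamma(\epsilon)=O(\delta^{-\gamma})$.

For $F_*$ we have $\nu=2\gamma\log_2(1/\Delta)+O(1)$. Fact A.5 and (A.11) then give $\Gamma(\epsilon)\ge c\delta^{-\gamma}$. When $\delta$ is bounded away from zero, $\Gamma(\epsilon)\asymp1$. Theorem 3.2 finishes the proof. ■

*The two remaining examples.* If $n=m=1$, then $H=h$ is constant and

$$\|F_x\|_1=|h|+|a_1h-b_1|\ge|b_1|+(1-|a_1|)|h|,$$

with equality at $h=0$. Thus $\epsilon_*=|b_1|$ and $|Y(0)|\le|h|\le\Delta/(1-|a_1|)$. Fact A.5 with $|J|=2$ shows that $\Gamma$ is bounded on $[0,\epsilon_*)$.

For Theorem 3.3(a), take $n=m=2$, $0<\varrho<1$, $a_1=-2\varrho\cos1$, $a_2=\varrho^2$, and

$$B=\big((1-a_1z)A-1\big)/z.$$

This system is stable and identifiable. The model $H=(1-a_1z)/z$ has $F_x=1/z$, so $\epsilon_*\le1$.

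Let $\varrho\to1$, and consider any subsequence along which minimizing pairs and their filters converge coefficientwise. The limits satisfy $XF=AY-BX$ and $\|F\|_1\le1$. In particular $X\ne0$. Being real and of degree at most one, $X$ does not vanish at the zero $z_0=e^{j}$ of the limiting $A$. Hence $\sum_kf_kz_0^{k+1}=1$. No nonzero power of $z_0$ is real, so $F=1/z$. The limiting pair is therefore proportional to $(z,1-a_1z)$.

For $\varrho$ close to one, every minimizing pair thus has $\deg X=1$ and $Y(0)\ne0$. In particular $\epsilon_*<\epsilon_{**}$. The single zero of $X$ is real and the zeros of $A$ are not, so all hypotheses of Theorem 3.3(a) hold. ■
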